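# Adaptive gradient GAN optimization is locally unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory of generative adversarial networks (GANs) concerns gradient descent, while GANs are trained with Adam or RMSProp. We show that the theory does not carry over, even as the step size tends to zero. Every minibatch gradient of the generator vanishes at the desired equilibrium, so adaptive normalization is singular there. To leading order, training follows a frictionless particle in a non-conservative force field, and the curvature of the loss, gradient penalties and the ratio of learning rates all drop out.

For Adam with one second moment per network, we prove instability for general smooth networks under a generic condition on two matrices. Trajectories that start within $O(\sqrt\epsilon)$ of the equilibrium, where $\epsilon$ is the small constant in Adam's denominator, reach a distance independent of $\epsilon$. For ordinary coordinatewise Adam, we prove the same for large noisy generators in typical coordinates and for the linear-quadratic GAN that learns a Gaussian. On an open class of GANs, all but a vanishing fraction of nearby initializations are expelled.

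## 1 Introduction

A GAN trains a generator against a discriminator that tries to tell generated samples from data [7]. Training should end at the equilibrium where the generator reproduces the data and the discriminator outputs zero. The least one can ask of an optimizer is that it stay near this point when started near it.

For gradient descent this question is well understood. Nagarajan and Kolter [16] proved local exponential stability for strictly concave losses, under conditions on curvature and supports. Mescheder et al. [15] removed the support condition by adding a zero-centered gradient penalty, and Huang et al. [10] built a modern architecture around a guarantee of the same kind.

The networks that these theorems are meant to describe, however, are trained with Adam [12] or RMSProp. The gap looks harmless: these methods rescale gradients by positive numbers, and the proof in [16] tolerates any fixed positive rescaling.

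**Our contributions.** We show that the gap changes the answer.

> Adaptive normalization destabilizes equilibria that are exponentially stable for gradient descent. No choice of loss, zero-centered gradient penalty, fixed learning rate ratio or small step size restores stability.

Our results hold when the second-moment parameter $\beta_2$ is sufficiently close to one, the regime usually considered safe.

1. With one second moment per network, the equilibrium is generically unstable, for any number (at least two) of features and generator parameters (Theorem 3.1).
2. Ordinary Adam is unstable under the same condition if the gradient noise has a similar shape in all generator coordinates. This covers generators with high-rank noise in typical coordinates (Theorem 3.2 and Corollary 3.3).
3. Ordinary Adam is unstable on the one-dimensional Gaussian example of [16] for an explicit range of means. In the limit $\beta_2\to1$, it is unstable for all but finitely many means (Theorem 4.1).
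4. For an open class of GANs, the nearby initializations that are not expelled have volume tending to zero with $\epsilon$ (Theorem 4.2).

The main step is an existence theorem for orbits that circle the equilibrium forever and reproduce themselves at a different scale after every half turn.

## 2 Background and related work

**GAN optimization and adaptive methods.** The stability results in [10, 15, 16] are proved by linearization. Heusel et al. [9] treat Adam in their two-timescale analysis, but assume stationary second moments and a learning rate ratio that tends to zero. Our effect comes from the dependence of the second moments on the state.

Gidel et al. [6] and Feng et al. [5] study how momentum parameters affect convergence in games, the latter for Adam. Our instability is present without momentum and at infinitesimal step size. Jelassi et al. [11] report that normalizing each player's whole gradient reproduces the performance of Adam on GANs, which is one reason to study that variant.

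In minimization, Reddi et al. [17] constructed problems on which Adam fails for given $\beta_1,\beta_2$. Zhang et al. [19] showed that for a fixed problem this failure shrinks as $\beta_2\to1$. Here the problem is fixed first, and the failure persists in that limit.

**Stochastic approximation and nonlinear systems.** Like [16], we study the differential equation that the algorithm follows at small step size. For Adam, the relevant vector field was identified by Dereich and Jentzen [4].

Several of our tools are classical. The weighted scaling is familiar from sliding-mode control [13], and the polar variables are those of McGehee [14]. Position-dependent forces without a potential are the "curl forces" of Berry and Shukla [2]. We also use the Lyapunov–Perron method, the fixed point index [8], Liouville's argument for counting zeros (see [1]), and a Chetaev function. The parity argument in Appendix E follows the mod 2 theory of real analytic sets [3, 18].

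## 3 Adaptive GAN optimization dynamics

### 3.1 The adaptive GAN setting

The discriminator is $D(x)=a^\top\phi_w(x)$, with a linear head $a\in\mathbb R^d$ and hidden weights $w$ (possibly none). The generator is $G_\psi$, with $\psi\in\mathbb R^n$. Write $\theta=(a,w,\psi)$. A minibatch $\xi$ consists of $B$ data points $x_j$ and $B$ latent vectors $z_j$, all independent. The players ascend

$$\hat V_D=\frac1B\sum_j\big[f(D(x_j))+f(-D(G_\psi(z_j)))\big]-\hat R,\qquad \hat V_G=\frac1B\sum_j g(D(G_\psi(z_j))).$$

Here $f$ and $g$ are smooth, with $f'(0),g'(0)>0$. This includes the minimax, non-saturating and Wasserstein losses. The penalty $\hat R$ is any quadratic form in $a$ with coefficients depending on $(w,\psi,\xi)$. Zero-centered gradient penalties and weight decay on the head have this form.

Let $h(\theta,\xi)=(\nabla_a\hat V_D,\nabla_w\hat V_D,\nabla_\psi\hat V_G)$. Partition the coordinates into blocks $I$. Starting from $m=v=0$, each step draws a fresh minibatch and sets

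$$m_I\leftarrow\beta_1m_I+(1-\beta_1)h_I,\quad v_I\leftarrow\beta_2v_I+(1-\beta_2)|h_I|^2,\quad \theta_I\leftarrow\theta_I+\frac{\alpha\gamma_I m_I}{\epsilon+\sqrt{v_I}}.\tag{1}$$

We assume $0\le\beta_1<\sqrt{\beta_2}$. The factor $\gamma_I$ is $1$ for the discriminator and a constant $\gamma>0$ for the generator. In **Adam**, every coordinate is a block, and $\beta_1=0$ gives RMSProp. In **Adam-Norm**, each player is one block.

As $\alpha\to0$, the iterates follow the equation (Lemma A.1)

$$\dot\theta_I=\gamma_I\,\mathbb E\,\frac{(1-\beta_1)\sum_{k\ge0}\beta_1^kh_I(\theta,\xi_k)}{\epsilon+\big((1-\beta_2)\sum_{k\ge0}\beta_2^k|h_I(\theta,\xi_k)|^2\big)^{1/2}},\tag{2}$$

where the $\xi_k$ are independent minibatches. By "$\beta_2=1$" we mean the limit of this field as $\beta_2\to1$, namely

$$\dot\theta_I=\gamma_I\,\frac{\mathbb Eh_I}{\epsilon+\sqrt{\mathbb E|h_I|^2}}.\tag{3}$$

In a minimization problem, (3) never increases the loss. The instability below is therefore caused by the game.

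**A note on $\epsilon$.** This constant, usually $10^{-8}$, is there to prevent division by zero. Wherever the generator's gradients are much smaller than $\epsilon$, its update is not adaptive, and linearization sees only that tiny region. A useful stability guarantee must be uniform as $\epsilon\to0$. We prove the following strong negation of such a guarantee.

**Definition 3.1.** Fix all hyperparameters other than $\alpha$ and $\epsilon$. The equilibrium $\theta=0$ is *unstable* if there are $\delta,C>0$ with the following property. For every sufficiently small $\epsilon>0$, some solution starts with $|\theta|\le C\sqrt\epsilon$ and, within time $C$, reaches a point where

$$|a|\ge\delta\qquad\text{and}\qquad\big|\mathbb E\phi_w(x)-\mathbb E\phi_w(G_\psi(z))\big|\ge\delta .$$

For $\beta_2<1$, Lemma A.1 shows that the stochastic iterates (1) follow this escape with probability tending to one as $\alpha\to0$.

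### 3.2 Why does linearization fail?

**Assumption I.** The generator $G_0$ reproduces the data distribution. The networks and $h(\cdot,\xi)$ are smooth in $\theta$ near $0$. On some neighborhood of $0$, the suprema of $h$ and of each of its derivatives have finite moments of all orders. Each feature $\phi_{0,j}(x)$ has positive variance.

For Adam, let $\Lambda=\operatorname{diag}(\operatorname{Var}(\phi_{0,j})^{-1/2})$. For Adam-Norm, let $\Lambda=I$. Define

$$u=\Lambda^{-1/2}a,\qquad \Xi=\frac{\Lambda^{1/2}}B\sum_j\partial_\psi\phi_0(G_\psi(z_j))\Big|_{\psi=0},\qquad P=\mathbb E\,\Xi .$$

Thus $P=\Lambda^{1/2}K_{DG}$ in the notation of [16]. Write $\Xi_i$ and $p_i$ for the columns of $\Xi$ and $P$, and set

$$S=PP^\top,\qquad M_i=\mathbb E\,\Xi_i\Xi_i^\top,\qquad M=\sum_iM_i,\qquad |u|_M=\sqrt{u^\top Mu}.$$

To first order, the generator's minibatch gradient is a multiple of $\Xi^\top u$. So $S$ measures its signal and $M$ its total second moment.

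**Assumption II.** For Adam-Norm, $M\succ0$. For Adam, every $M_i\succ0$.

Up to positive constants, the leading terms of (3) are $\dot u=-P\psi$ and $\dot\psi=F(u)$, where

$$F_i(u)=\frac{p_i^\top u}{|u|_{M_i}}\ \ \text{(Adam)},\qquad F(u)=\frac{P^\top u}{|u|_M}\ \ \text{(Adam-Norm)}.$$

Eliminating $\psi$ gives

$$\ddot u=-\Phi(u),\qquad \Phi=PF.\tag{4}$$

The force $\Phi$ does not weaken as $u\to0$. An oscillation with $|\psi|\approx\ell$ has $|u|\approx\ell^2$ and period of order $\ell$. The curvature of $f$ and the penalty add only $O(|u|)$ to $\dot u$, a relative correction of order $\ell$. These are the terms that stabilize gradient descent, and they become negligible near the equilibrium.

This does not yet prove instability. Equation (4) preserves volume and is reversible in time. Its force can add energy on one arc and remove it on the next, and an orbit that comes to rest retraces its path. We must find an orbit on which the gains accumulate.

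### 3.3 Local instability of general GAN systems

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, with orthonormal eigenvectors $e_j$. Put $\lambda_3=0$ if $d=2$.

**Assumption III.** $\lambda_1>\lambda_2>\lambda_3$ and $e_1^\top Me_2\ne0$.

This condition is generic. If $d,n\ge2$, the inequalities hold for almost every $P$, and the last requirement then excludes only a hyperplane of matrices $M$. It is also independent of the batch size, because $M=(1-1/B)S+M^{(1)}/B$, where $M^{(1)}$ is the matrix for $B=1$.

**Theorem 3.1.** *Under Assumptions I–III there is $\bar\beta<1$ such that the equilibrium is unstable for Adam-Norm whenever $\beta_2\in(\bar\beta,1]$. This holds for all $\beta_1$, $\gamma$, $f$, $g$ and $\hat R$.*

*For $\beta_2=1$, Assumption III can be weakened to the existence of two eigenvectors $e,e'$ of $S$, with distinct positive eigenvalues, such that $e^\top Me'\neq0$. If $S$ is invertible, this says that $SM\ne MS$.*

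The theorem applies in particular to GANs for which [16] proves that gradient descent is exponentially stable.

The proof has four steps.

1. For Adam-Norm, $\Phi(u)=Su/|u|_M$, so the plane spanned by two eigenvectors of $S$ is invariant.
2. A degree argument finds an orbit in this plane that always turns in the same direction and repeats after half a turn, up to a scale factor $\kappa$ (Theorem C.1).
3. An energy identity shows that $\kappa\ne1$. If $\kappa<1$, reversing time gives an expanding orbit.
4. The true dynamics shadow this orbit from scale $\sqrt\epsilon$ to a fixed scale (Lemma B.1).

The orbit survives small changes of the force, including changes that destroy the invariant plane. This gives a result for ordinary Adam.

**Theorem 3.2.** *Let $\bar S\succeq0$ and $\bar M\succ0$ have trace one and satisfy Assumption III. There is $\eta>0$ with the following property. Consider a GAN satisfying Assumptions I and II, and put $S'=\sum_ip_ip_i^\top/\sqrt{\operatorname{tr}M_i}$. If*

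$$\Big\|\frac{S'}{\operatorname{tr}S'}-\bar S\Big\|\le\eta\qquad\text{and}\qquad\max_i\Big\|\frac{M_i}{\operatorname{tr}M_i}-\bar M\Big\|\le\eta,$$

*then the first conclusion of Theorem 3.1 holds for Adam.*

An orthogonal change of the generator's coordinates has no effect on gradient descent, $S$ or $M$. In typical coordinates, the hypothesis above holds once the gradient noise is spread over many directions. We measure this by the effective rank

$$r_{\rm eff}=\min_{u\ne0}\frac{\operatorname{tr}C(u)}{\|C(u)\|},\qquad C(u)=\mathbb E[\Xi^\top uu^\top\Xi].$$

**Corollary 3.3.** *Consider GANs satisfying Assumption I, with $d$ fixed, $n\to\infty$ and $r_{\rm eff}/\log n\to\infty$. Suppose that $S/\operatorname{tr}S\to\bar S$ and $M/\operatorname{tr}M\to\bar M$, with $\bar S,\bar M$ as in Theorem 3.2. Express $\psi$ in a uniformly random orthonormal basis. With probability tending to one, the first conclusion of Theorem 3.1 holds for Adam.*

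### 3.4 Stabilizing optimization via a floor on the second moment

The head's gradient noise does not vanish at the equilibrium, so it can supply the missing scale. In each generator denominator, add to the second moment a fixed positive multiple of the head's total second moment.

**Proposition 3.4.** *Suppose that Assumption I holds, there are no hidden weights, $f''(0)<0$, $\hat R\ge0$, $\mathbb E\phi\phi^\top\succ0$, and $P$ has full column rank. With this modification, (3) is locally exponentially stable, uniformly in $\epsilon\in[0,1]$.*

*Proof.* The field is now smooth in $(\theta,\epsilon)$. Its Jacobian is that of gradient descent, with rows multiplied by positive constants. A diagonal change of variables puts it in the form $\begin{pmatrix}-Q&K\\-K^\top&0\end{pmatrix}$, with $Q\succ0$ and $K$ of full column rank. Such matrices are Hurwitz [16]. Uniformity follows from compactness of $[0,1]$. ∎

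## 4 Two worked examples

**Learning a Gaussian.** The one-dimensional linear-quadratic GAN of [16] has data $\mathcal N(\mu,\sigma^2)$ and

$$D(x)=a_1x+a_2x^2,\qquad G_\psi(z)=(\mu+\psi_1)+(\sigma+\psi_2)z,\qquad z\sim\mathcal N(0,1).$$

Gradient descent is locally exponentially stable here when $f''(0)<0$.

**Theorem 4.1.** *Fix $\sigma>0$ and $B\ge2$, and train with ordinary Adam.*

*(a) If $|\mu|\ge2\sigma\sqrt B$, the first conclusion of Theorem 3.1 holds.*

*(b) For $\beta_2=1$, the equilibrium is unstable for all but finitely many $\mu$, for all $\gamma$, $f$, $g$ and $\hat R$.*

**An equilibrium that expels nearly every initialization.** Definition 3.1 asks only for one escaping trajectory. More is true when the force always twists in the same direction.

**Theorem 4.2.** *Suppose that Assumptions I and II hold, there are no hidden weights, and some skew-symmetric $A$ satisfies $u^\top A\Phi(u)<0$ for all $u\neq0$. Let $\beta_2\le1$ be sufficiently close to one, and fix any $\beta_1,\gamma,f,g,\hat R$. There are a neighborhood $\mathcal N$ of $0$ and constants $\delta,T,C>0$ such that, for all small $\epsilon$,*

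$$\operatorname{vol}\{\theta(0)\in\mathcal N:\ |a(T)|<\delta\}\le C\epsilon^{(3d-1)/2}.$$

The hypothesis is open in $(p_i,M_i)$, and it can hold when both networks are linear. Take data $\mathcal N(0,I_2)$ and $D(x)=a^\top x$. For $i=1,\dots,4$, let $R_i$ be rotation by $i\pi/4$, and set

$$G_\psi(z)=z_0+\sum_{i=1}^4\psi_iR_i\Big(\tbinom10+z_i\Big),\qquad z_0\sim\mathcal N(0,I_2),\quad z_i\sim\mathcal N\Big(0,B\begin{pmatrix}2&1\\1&3\end{pmatrix}\Big),$$

with independent latent components. For a unit vector $u$ at angle $\omega$, put $s_i=\sin(2\omega-i\pi/2)$. Then $|u|_{M_i}^2=3+s_i$. Writing $u\times u'=u_1u_2'-u_2u_1'$, Adam's force satisfies

$$u\times\Phi(u)=-\frac12\sum_{i=1}^4\frac{s_i}{\sqrt{3+s_i}}>0,$$

because $s_{i+2}=-s_i$ and $s_1^2+s_2^2=1$. So Theorem 4.2 applies, and the exceptional volume is $O(\epsilon^{5/2})$. With the logistic loss, gradient descent on this GAN converges exponentially to a nearby equilibrium [16].

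## 5 Conclusion

The discriminator vanishes at the equilibrium. For gradient descent, this removes the generator's non-convexity from the Jacobian and leads to stability. For adaptive methods, it also removes the generator's gradient noise, and the resulting singularity overwhelms the damping.

Several questions remain. We do not settle coordinatewise Adam for arbitrary matrices $M_i$. We do not estimate the escape distance $\delta$, which may be small when the penalty is strong, the generator slow or the batch large. Outside Theorem 4.2, we do not determine what fraction of initializations escape. Finally, our networks are smooth and have no output bias, and we report no experiments.

# Appendix

## A Preliminaries

We use the following facts about the fixed point index in Euclidean space [8]. It is additive over disjoint isolated compact sets of fixed points. It is invariant under homotopies whose total fixed point set is compact. At a nondegenerate fixed point of $\mathcal T$, it equals $\operatorname{sign}\det(I-D\mathcal T)$. An isolating neighborhood of nonzero index contains a fixed point of every uniformly close map.

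Throughout, we stay in the neighborhood given by Assumption I. The constants $c,C$ may change from line to line.

**Lemma A.1.** *The fields (2) and (3) are bounded uniformly in $\epsilon$, and are Lipschitz for each $\epsilon>0$. For fixed $\epsilon>0$ and $\beta_2<1$, as $\alpha\to0$, the iterates $\theta_{\lfloor t/\alpha\rfloor}$ converge in probability to the solution of (2), uniformly on bounded time intervals.*

*Proof.* Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|m_I|\le C\sqrt{v_I}$. The map $(m,s)\mapsto m/(\epsilon+s)$ is bounded and Lipschitz on the cone $|m|\le Cs$. Also, $\sqrt{v_I}$ is a weighted $\ell^2$ norm of the past gradients. This proves the first claim for (2). For (3), use the $L^2$ norm instead.

Consider a window of $N$ steps starting at step $k$. Compare its normalized updates with those obtained by freezing $\theta=\theta_k$ and replacing the earlier minibatches by an independent infinite history. At the $j$-th step of the window, the expected difference is at most $C(\beta_2^{j/2}+\alpha N)$.

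Given $\theta_k$, the frozen updates are stationary, have mean (2), and have geometrically decaying correlations. So the average update in the window differs from (2) by $O(N^{-1/2}+\alpha N)$ in $L^1$. Take $N=\lceil\alpha^{-1/2}\rceil$, sum over windows, and apply Gronwall's inequality. ∎

**Lemma A.2.** *Let $\zeta(y,\xi)$ be smooth in $y$ near a compact set $Y$, with moments as in Assumption I and $\mathbb E|\zeta|^2>0$ on $Y$. Let $m,v$ be its stationary moving averages, as in (2). For $\beta_2$ near one, the function*

$$(y,e)\mapsto\mathbb E\frac{m}{e+\sqrt v}$$

*is $C^2$ with bounded derivatives on $Y\times[0,\infty)$. The threshold on $\beta_2$ depends only on a bound for $\mathbb E|\zeta|^4/(\mathbb E|\zeta|^2)^2$. As $\beta_2\to1$, the function converges in $C^2$ to $\mathbb E\zeta/(e+\sqrt{\mathbb E|\zeta|^2})$, uniformly in $\beta_1$.*

*Proof.* By the Paley–Zygmund inequality, $|\zeta|^2\ge\frac12\mathbb E|\zeta|^2$ with probability bounded below. Split the history into groups of $N=\lceil(1-\beta_2)^{-1}\rceil$ terms. By Hoeffding's inequality, group $j$ contributes at least $c'\exp(-2j)$ to $v$, except with probability $\exp(-cN)$. The groups are independent, so

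$$\Pr\big(v<c'\exp(-2j)\big)\le\exp(-cN(j+1)).$$

Any given negative moment of $v$ is therefore uniformly bounded once $N$ is large.

The derivatives of the integrand, up to order two, are linear in $m$ and its derivatives. Their coefficients are polynomials in $v^{-1/2}$, $(e+\sqrt v)^{-1}$ and derivatives of $v$. They are thus bounded in $L^2$. This justifies differentiation under the expectation: replace $v$ by $v+s$ and let $s\downarrow0$.

Finally, $v$ and its derivatives have variance $O(1-\beta_2)$. The coefficients therefore converge in $L^2$ to their deterministic limits, while the moments of $m$ and its derivatives are bounded uniformly in $\beta_1$. ∎

Call a $C^1$ map on $\mathbb R^d\setminus\{0\}$ a *force* if it is odd and unchanged by positive rescaling of its argument.

**Lemma A.3.** *Let Assumptions I and II hold, and let $\beta_2\le1$ be near one. After multiplying $u$ and $\psi$ by positive constants,*

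$$\dot u=-P^\beta\psi+O\big(|u|+|\psi|(|\theta|+\epsilon)\big),\quad \dot\psi=F^\beta(u)+O\Big(|\theta|+\frac\epsilon{|u|}\Big),\quad \dot w=O(1).\tag{5}$$

*The matrix $P^\beta$, the force $F^\beta$ and the threshold on $\beta_2$ do not depend on $\gamma,f,g,\hat R$. At $\beta_2=1$ we have $(P^\beta,F^\beta)=(P,F)$, and as $\beta_2\to1$ they converge to this pair uniformly, also in $\beta_1$.*

*Proof.* Lemma A.2 applies to every block that contains a head coordinate. When $a=0$,

$$h_w=0,\qquad h_a=\frac{f'(0)}B\sum_j\big[\phi_w(x_j)-\phi_w(G_\psi(z_j))\big].$$

If also $\psi=0$, this vector has a symmetric distribution. So $\dot u$ vanishes there for all $w$ and $\epsilon$. Taylor's formula gives the first expansion, with leading term $-c_1P^\beta\psi$. We choose $c_1>0$ so that $P^\beta=P$ in (3). At $\epsilon=0$, the factor $f'(0)$ cancels.

Since $h_\psi=0$ whenever $a=0$, we can write $h_\psi=H(\theta,\xi)u$, with $H$ smooth and $H(0,\xi)=g'(0)\Xi^\top$. Apply Lemma A.2 blockwise to $\zeta=H(\theta,\xi)\hat u$, with $y=(\theta,\hat u)$, $\hat u=u/|u|$ and $e=\epsilon/|u|$. This gives the second expansion, with leading term $\gamma F^\beta(u)$.

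The moment ratios at $\theta=0$ do not involve the losses or the penalty, so after shrinking the neighborhood the threshold does not either. Dividing $\psi$ by $\gamma$ and $u$ by $c_1\gamma$ removes the constants. The bound on $\dot w$ is in Lemma A.1. ∎

## B Spirals imply instability

A solution $u:[0,T]\to\mathbb R^d\setminus\{0\}$ of $\ddot u=-\Phi(u)$ is *self-similar* with factor $\kappa>0$ if

$$u(T)=-\kappa^2u(0),\qquad\dot u(T)=-\kappa\dot u(0)\ne0.\tag{6}$$

It extends to a solution by the rule $u(T+\kappa t)=-\kappa^2u(t)$. We call it a *spiral* if $\kappa\ne1$. Reversing time replaces $\kappa$ by $1/\kappa$.

A force is *robustly expanding* if, for some $C$, every force within uniform distance $1/C$ of it has a spiral with $T\le C|\dot u(0)|$. This property is open, and it is unchanged when the force is multiplied by a positive constant.

**Lemma B.1.** *Let Assumptions I and II hold. If $\Phi=PF$ has a spiral, the equilibrium is unstable for $\beta_2=1$. If $\Phi$ is robustly expanding, the first conclusion of Theorem 3.1 holds.*

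*Proof.* In either case, $P^\beta F^\beta$ has a spiral for the relevant $\beta$. Let $b=\int_0^TF^\beta(u)\,dt$. By (6), $P^\beta b=(1+\kappa)\dot u(0)$. Hence $Pb\ne0$; in the second case this uses $|b|\le C|\dot u(0)|$ and $P^\beta\to P$. Reverse time if necessary, so that $\kappa>1$. This does not change $b$.

*A fixed point.* Solve $\dot\psi=F^\beta(u)$ from $\psi(0)=-b/(1+\kappa)$. Then $\psi(T)=-\kappa\psi(0)$. The vector $\dot u+P^\beta\psi$ is constant and equals $-\kappa$ times itself, so it is zero.

Let $\mathcal D_\ell(u,\psi)=(\ell^2u,\ell\psi)$. Let $\mathcal T$ be the time-$T$ map of $\dot u=-P^\beta\psi$, $\dot\psi=F^\beta(u)$, followed by $-\mathcal D_\kappa^{-1}$. It fixes $x_*=(u(0),\psi(0))$ and is $C^1$ near that point. Put $L=D\mathcal T(x_*)$.

*Comparison with the true dynamics.* Fix a small $\delta_0$. Choose scales $\ell_j=\ell_0\kappa^j$, $0\le j\le J$, with $\ell_J=\delta_0$ and $1\le\delta_0\ell_0/\sqrt\epsilon<\kappa$. This is possible for all small $\epsilon$.

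Given small vectors $y_0,\dots,y_J$, run the true equation in stages. Stage $j<J$ lasts for time $\ell_jT$ and starts from $(u,\psi)=(-1)^j\mathcal D_{\ell_j}(x_*+y_j)$. The weights $w$ start at zero and are carried over between stages, so $|w|\le C\ell_j$ during stage $j$.

By (5) and Gronwall's inequality in the rescaled variables, stage $j$ ends at

$$(-1)^{j+1}\mathcal D_{\ell_{j+1}}\big(\mathcal T(x_*+y_j)+r_j\big),\qquad |r_j|\le C\Big(\ell_j+\frac\epsilon{\ell_j^2}\Big)\le C\delta_0\,\kappa^{-\min(j,J-j)}.$$

Each $r_j$ depends continuously on $y$. The stages join into one solution if

$$y_{j+1}-Ly_j=\big[\mathcal T(x_*+y_j)-x_*-Ly_j\big]+r_j\qquad(0\le j<J).\tag{7}$$

*Joining the stages.* Choose $\rho\in(1,\kappa)$ so that every eigenvalue of $L$ with modulus in $[1/\rho,\rho]$ has modulus one. Use the norm

$$\|y\|=\max_j\rho^{\min(j,J-j)}|y_j|.$$

The linear equation $y_{j+1}-Ly_j=q_j$ has a solution operator bounded independently of $J$. To construct it, solve the stable component forward from zero at $j=0$ and the unstable component backward from zero at $j=J$. Solve the neutral component outward from zero at $j=\lceil J/2\rceil$.

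The first two components are bounded by geometric series. For the third, the powers of $L$ grow at most polynomially, while the permitted size of $y_j$ grows geometrically away from the middle.

On the ball $\|y\|\le s$, the right side of (7) has norm $o(s)+O(\delta_0)$, uniformly in $J$. Choose $s$ small and then $\delta_0$ small. Applying the solution operator to this right side maps the ball continuously into itself. Brouwer's theorem now solves (7).

The resulting trajectory starts at distance $O(\sqrt\epsilon)$ and runs for time at most $T\delta_0/(\kappa-1)$. It ends with $|u|\ge c\delta_0^2$ and, since $Pb\ne0$, with $|P\psi|\ge c\delta_0$. The feature mismatch is a fixed invertible matrix times $P\psi$, plus $O(\delta_0^2)$. Both bounds in Definition 3.1 follow. ∎

## C Planar forces have loops

Write $u=r(\cos\omega,\sin\omega)$. A smooth planar force is *admissible* if

$$u\cdot\Phi(u)>0\qquad\text{and}\qquad\Phi\times\partial_\omega\Phi>0 .$$

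A *loop* is a self-similar solution with $\dot\omega>0$, $\omega(0)=0$ and $\omega(T)=\pi$. We normalize $r(0)=1$.

Let $\Phi_r,\Phi_\omega$ be the radial and angular components of $\Phi$. Both are $\pi$-periodic. Set $X=\dot r/\sqrt r$, $Y=\sqrt r\,\dot\omega$ and $dt=\sqrt r\,ds$. Equation (4) becomes

$$\frac{d\omega}{ds}=Y,\qquad\frac{dX}{ds}=Y^2-\frac{X^2}2-\Phi_r(\omega),\qquad\frac{dY}{ds}=-\frac32XY-\Phi_\omega(\omega).\tag{8}$$

On $Y>0$, use $\omega$ as the independent variable. Let $\Pi$ be the map taking $(X,Y)$ at $\omega=0$ to its value at $\omega=\pi$, on the open set where this is defined. Loops correspond exactly to fixed points of $\Pi$.

**Theorem C.1.** *For a $C^2$-compact family of admissible forces, the values $(X,Y)$ along all loops lie in a compact subset of $\{Y>0\}$. For every admissible force, $\Pi$ has total fixed point index one. In particular, a loop exists.*

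*Proof.* We extend loops by self-similarity, so that $X$ and $Y$ are $\pi$-periodic functions of $\omega\in\mathbb R$. If the time interval of the extension has a finite end, then $\dot u\to0$ there.

**Step 1: $X^2+Y^2=|\dot u|^2/|u|$ is bounded.** Suppose not. After rescaling and shifting time, we have a sequence of loops with $|\dot u(0)|=1$ and $|u(0)|\to0$.

The accelerations are uniformly bounded. So these solutions exist on a fixed interval around $0$, on which $|u|^2$ is uniformly convex and attains its minimum at a time $o(1)$. After a further shift and rescaling, the minimum is at $0$, with $|\dot u(0)|=1$ and $b:=|u(0)|\to0$. For a small fixed $t_0$, we have $X<0$ on $[-t_0,0)$ and $X>0$ on $(0,t_0]$.

*The arc lies in a half-plane.* If the arc over $[-t_0,t_0]$ swept an angle of at least $\pi$, it would contain an angular interval of length $\pi$ that includes $\omega(0)$. The values of $X$ at the two ends would differ, contradicting periodicity.

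We can therefore choose orthonormal coordinates $u=(x,y)$, depending on the loop, with $y>0$ on $[-t_0,t_0]$ and $\dot x(0)\ge0$. Orthogonal changes of coordinates preserve admissibility.

For both signs of $t$ we have $0<y(t)\le b+\dot y(0)t+Ct^2$. This forces $\dot y(0)=O(\sqrt b)$. Since $u(0)\perp\dot u(0)$, it follows that $\dot x(0)\to1$, $y(0)/b\to1$ and $x(0)=o(b)$. Thus

$$\tfrac12\le x(t)/t\le2\qquad(b\le|t|\le t_0).$$

The angle is monotone, so the slope $\nu(t)=y/|x|$ decreases with $|t|$ on each side. Evaluating it at $|t|=Kb$ and $|t|=\sqrt b$ gives, for fixed $K\ge1$ and small $b$,

$$\nu\le3/K\quad(|t|\ge Kb),\qquad\nu=O(\sqrt b)\quad(|t|\ge\sqrt b).$$

*The force pulls the arc out of the half-plane.* Let $\chi(\nu)$ be the $y$-component of $\Phi(1,\nu)$. On $[\sqrt b,t_0]$ we have $y\to0$ and $\ddot y=-\chi(0)+o(1)$ uniformly. Hence $\chi(0)\to0$.

Admissibility now gives $\chi'(0)\ge c>0$. Fix $K$ so large that $\chi'\ge c/2$ on $[-3/K,3/K]$. Put $Z(t)=y(t)+y(-t)>0$. Because the force is odd,

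$$\ddot Z=-\chi(\nu(t))+\chi(-\nu(-t))\le-\frac{c}{4t}Z\qquad(Kb\le t\le t_0).$$

Since $\dot Z(0)=0$, we have $\dot Z(Kb)\le CKb$ and $Z(Kb)\ge b$. Integrating $(\dot Z/Z)^{\boldsymbol\cdot}\le-c/(4t)$ gives

$$\frac{\dot Z}{Z}\Big(\frac{t_0}2\Big)\le CK-\frac c4\log\frac{t_0}{2Kb}\longrightarrow-\infty .$$

But $Z$ is positive and concave on $[t_0/2,t_0]$, so this ratio is at least $-2/t_0$. This is a contradiction.

**Step 2: $Y$ is bounded away from zero.** Suppose that $\min Y\to0$ along a sequence of loops. Put the minimum at $s=0$. Then $dY/ds=0$ there, so $\Phi_\omega(\omega(0))\to0$.

By Step 1, a subsequence converges to a solution of (8), defined for all $s$, with bounded $X,Y$ and with $Y(0)=\Phi_\omega(\omega(0))=0$. By uniqueness, $Y\equiv0$ and $\omega$ is constant. Then $dX/ds\le-\Phi_r(\omega(0))<0$ for all $s$, contradicting boundedness. This proves the first assertion.

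**Step 3: the index.** Write $\Phi=R(\omega)(\cos\vartheta(\omega),\sin\vartheta(\omega))$. Admissibility means $R>0$, $\vartheta'>0$ and $|\vartheta-\omega|<\pi/2$. Linear interpolation from $(R,\vartheta)$ to $(1,\omega)$ preserves these conditions and oddness. By Steps 1 and 2, it suffices to compute the index for $\Phi=u/|u|$.

For this force, the angular momentum $\ell=u\times\dot u>0$ is constant. By (6), $\kappa=1$, so $r$ is $\pi$-periodic in $\omega$. The function $q=1/r$ satisfies Binet's equation $q''+q=\ell^{-2}q^{-2}$. Differentiation shows that $Q=(q^2)'$ satisfies

$$Q''+(4-\ell^{-2}q^{-3})Q=0 .$$

Unless $Q\equiv0$, Sturm comparison places its zeros more than $\pi/2$ apart. But $q^2$ has at least two critical points in each period $\pi$. So $r$ is constant, and the only fixed point is $(X,Y)=(0,1)$.

The linearization there is $\delta X'=2\,\delta Y$, $\delta Y'=-\frac32\delta X$. Thus $D\Pi$ has eigenvalues $\exp(\pm i\sqrt3\pi)$, and the index is one. ∎

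To decide whether a loop is a spiral, we use an energy. For any symmetric matrix $N$, solutions of (4) satisfy

$$E=\tfrac12\dot u^\top N\dot u+u^\top N\Phi(u),\qquad\dot E=u^\top N\frac d{dt}\Phi(u).\tag{9}$$

On a loop, $E(T)=\kappa^2E(0)$. Hence $\int_0^T\dot E\,dt\ne0$ implies $\kappa\ne1$. The matrix $N$ need not be positive.

## D Local instability of general GANs

**Lemma D.1.** *In the plane, let $S=\operatorname{diag}(\lambda_1,\lambda_2)$ have distinct positive entries, and let $M\succ0$ have $M_{12}\ne0$. Then $\Phi=Su/|u|_M$ is admissible, and all its loops are spirals.*

*Proof.* The force has the direction of $Su$, so it is admissible. With $J$ the rotation by $\pi/2$, differentiation gives

$$\frac d{dt}\Phi(u)=\frac{u\times\dot u}{|u|_M^3}\,Au,\qquad A=SJM .$$

Here $\det A>0$ and $\operatorname{tr}A=(\lambda_2-\lambda_1)M_{12}\ne0$. So $A$ or $-A$ is Hurwitz, and $NA+A^\top N=2I$ has a symmetric solution. With this $N$, equation (9) gives $\dot E=(u\times\dot u)|u|^2/|u|_M^3$, which is positive on a loop. ∎

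**Lemma D.2.** *In any dimension, if $S\succeq0$ and $M\succ0$ satisfy Assumption III, then $\Phi=Su/|u|_M$ is robustly expanding.*

*Proof.* In the eigenbasis of $S$, the equations are $\ddot u_j=-\lambda_j\rho u_j$, with $\rho=1/|u|_M$. The plane of $e_1,e_2$ is invariant, and Lemma D.1 applies to it.

*The other modes do not resonate.* Fix a planar loop and $0\le\lambda<\lambda_2$. Suppose that $\ddot z=-\lambda\rho z$ has a nonzero solution with $z(T)=-\kappa^2z(0)$ and $\dot z(T)=-\kappa\dot z(0)$. Extend $u_1,u_2,z$ by self-similarity. We count zeros per period, that is, modulo $t\mapsto T+\kappa t$.

Each of $u_1,u_2$ has exactly one zero per period, and it is simple. The three functions are eigenfunctions of $\mathcal L\zeta=-\ddot\zeta/\rho$ with distinct eigenvalues. Some nonzero linear combination $\zeta$ of them vanishes at two prescribed points of $[0,T)$. By Rolle's theorem, every $\mathcal L^k\zeta$ has at least two zeros per period.

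Suppose that $\zeta$ involves $u_1$ or $u_2$, and let $u_i$ be the term with the largest eigenvalue. Then $\lambda_i^{-k}\mathcal L^k\zeta$ converges in $C^1$ to a nonzero multiple of $u_i$, which is impossible. So $\zeta$ is a multiple of $z$. Sturm comparison then gives $u_2$ two zeros per period, which is also impossible. Thus no such $z$ exists.

*The index in the full space.* Let $r,\omega$ be polar coordinates of $(u_1,u_2)$. Put $x=(X,Y)$ and $y=(u_j/r,\dot u_j/\sqrt r)_{j\ge3}$. For any force, these variables obey a closed system with independent variable $\omega$. Let $\hat\Pi$ be its map from $\omega=0$ to $\omega=\pi$, followed by $y\mapsto-y$. Fixed points of $\hat\Pi$ give self-similar solutions.

For our force, invariance of the plane allows us to write

$$\hat\Pi(x,y)=\big(\hat\Pi_1(x,y),\ \mathcal B(x,y)y\big),\qquad\hat\Pi_1(x,0)=\Pi(x).$$

By non-resonance, $I-\mathcal B(x,0)$ is invertible at every fixed point of $\Pi$. Split these fixed points into two compact sets according to the sign of its determinant. By Theorem C.1, one set has nonzero planar index.

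In a small product neighborhood of that set, $I-\mathcal B$ is invertible, so all fixed points have $y=0$. Shrinking $y$ to zero in the arguments of $\hat\Pi_1$ and $\mathcal B$ deforms $\mathrm{id}-\hat\Pi$, with no zeros on the boundary, into

$$(x,y)\mapsto\big(x-\Pi(x),\ (I-\mathcal B(x,0))y\big).$$

Counting preimages of a regular value $(x',0)$ shows that its degree is plus or minus the planar index.

Take the neighborhood so small that $\kappa\ne1$ on its closure. Every uniformly close force has a fixed point there, still with $\kappa\ne1$, and with $T/|\dot u(0)|$ bounded. ∎

**Proof of Theorem 3.1.** The first statement follows from Lemmas D.2 and B.1. For the second, restrict (4) to the plane of $e,e'$. Theorem C.1 and Lemma D.1 give a spiral, and Lemma B.1 applies. ∎

**Proof of Theorem 3.2.** For unit $u$, we have $|u|_{M_i}=\sqrt{\operatorname{tr}M_i}\,|u|_{\bar M}(1+O(\eta))$. Since $\sum_i|p_i|^2/\sqrt{\operatorname{tr}M_i}=\operatorname{tr}S'$,

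$$\frac{\Phi(u)}{\operatorname{tr}S'}=\frac{\bar Su}{|u|_{\bar M}}+O(\eta),$$

with a constant independent of $n$. For small $\eta$, Lemma D.2 shows that $\Phi$ is robustly expanding. Apply Lemma B.1. ∎

**Proof of Corollary 3.3.** In the random basis $(o_i)$, we have $u^\top M_iu=o_i^\top C(u)o_i$ and $\operatorname{tr}C(u)=u^\top Mu$. The function $o\mapsto|C(u)^{1/2}o|$ is $\|C(u)\|^{1/2}$-Lipschitz. For each $s>0$, concentration on the sphere therefore gives

$$\Pr\Big(\Big|\frac{n\,u^\top M_iu}{u^\top Mu}-1\Big|>s\Big)\le2\exp(-c_s\,r_{\rm eff}).$$

Take a union bound over $i$ and over the finitely many vectors $u$ needed to recover a quadratic form by polarization. It shows that $\max_i\|nM_i-M\|/\operatorname{tr}M\to0$ in probability. Assumption II and both hypotheses of Theorem 3.2 then hold with probability tending to one. ∎

## E The Gaussian example

**Proof of Theorem 4.1(a).** Let $y=P^\top u=(a_1+2\mu a_2,\ 2\sigma a_2)$. The generator's linearized single-sample gradient is proportional to $(y_1+y_2z,\ y_1z+y_2z^2)$. Hence $F=(y_1/n_1,\ y_2/n_2)$, where

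$$n_1^2=y_1^2+\frac{y_2^2}B,\qquad n_2^2=\frac{y_1^2+(B+2)y_2^2}B .$$

Assumptions I and II hold. Equation (4) reads $\ddot y=-\Sigma F$, with

$$\Sigma=P^\top P,\qquad P=\Lambda^{1/2}\begin{pmatrix}1&0\\2\mu&2\sigma\end{pmatrix},\qquad\frac{\Sigma_{12}}{\Sigma_{22}}=\frac\mu\sigma .$$

Differentiation gives

$$\dot F=\frac{y\times\dot y}B\Big(-\frac{y_2}{n_1^3},\ \frac{y_1}{n_2^3}\Big).$$

Thus $y\cdot F>0$, and $F\times\dot F$ has the sign of $y\times\dot y$. Since $\det P>0$, the force $\Phi$ is admissible for every $\mu$.

Put $\tau=B^{-3/2}$, $q=(1-\tau)\mu/\sigma$ and $U=\begin{pmatrix}1&0\\-q&\tau\end{pmatrix}$. Then $\Sigma U$ is symmetric, and so is $N=U\Sigma^{-1}$. Formula (9), applied in the variables $y$, gives

$$\dot E=y^\top U\dot F=\frac{y\times\dot y}{Bn_1^3}\big(qy_2^2-\Delta\,y_1y_2\big),\qquad\Delta=1-\Big(\frac{y_1^2+y_2^2/B}{y_1^2+(B+2)y_2^2}\Big)^{3/2}.$$

With $t=\sqrt{B+2}\,|y_2/y_1|$, we have

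$$0\le\Delta\le1-(1+t^2)^{-3/2}\le0.86\,t.$$

The last inequality holds because the derivative $3t(1+t^2)^{-5/2}$ is largest at $t=1/2$. For $B\ge2$, it follows that $|\Delta y_1y_2|\le1.22\sqrt B\,y_2^2$.

If $|\mu|\ge2\sigma\sqrt B$, then $|q|\ge1.29\sqrt B$. So on every loop, $\dot E$ has the sign of $q$ wherever $y_2\ne0$. All loops are therefore spirals. They form a compact set of index one, so $\Phi$ is robustly expanding. Apply Lemma B.1. ∎

**Proof of Theorem 4.1(b).** We continue loops analytically in $\mu$. The map $H(\mu,x)=x-\Pi_\mu(x)\in\mathbb R^2$ and the scale factor $\kappa(\mu,x)$ are real analytic on an open subset of $\mathbb R^3$. By Theorem C.1, the zeros of $H$ over a compact interval of $\mu$ form a compact set, and each $H(\mu,\cdot)$ has degree one. In particular, $H$ does not vanish on an open set.

*Removing common factors.* Near each point, factor $H=c\tilde H$, where $c$ is a scalar analytic function and the two components of $\tilde H$ are relatively prime convergent power series. Relative primality persists at nearby points. So these maps $\tilde H$ agree on overlaps up to nonvanishing scalar factors.

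Their complex zeros form local curves, each branch of which has a multiplicity. Keep the branches of odd multiplicity. Let $\Gamma_1$ consist of the real points of those on which $\kappa\equiv1$, and let $\Gamma_2$ consist of the real points of the others. Both are closed real analytic subsets of $\{H=0\}$, of dimension at most one.

Discard the values of $\mu$ whose slice contains a real point where the zero curve of $\tilde H$ is singular or not transverse to the slice. Also discard those whose slice contains a zero of $\kappa-1$ on $\Gamma_2$. By analyticity and compactness, the discarded values form a locally finite set. Fix any other $\mu$.

*The slice meets $\Gamma_1\cup\Gamma_2$ an odd number of times.* The degree of a planar map is determined by the lines spanned by its values on the boundary, and $H$ and $\tilde H$ span the same lines wherever $H\ne0$. So the local degrees of $\tilde H(\mu,\cdot)$ at its real zeros add up to one.

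Each local degree has the parity of the corresponding complex multiplicity, because nonreal preimages of a real regular value come in conjugate pairs. This proves the claim.

*The slice meets $\Gamma_1$ an even number of times.* By the proof of (a), $\Gamma_1$ is compact. A real analytic curve has an even number of half-branches at every point [18]. Thus $\Gamma_1$ is a finite graph with even degrees, and it crosses a transverse plane an even number of times.

The slice therefore meets $\Gamma_2$, which gives a spiral. Together with (a), this leaves only finitely many exceptional $\mu$. Lemma B.1 completes the proof. ∎

## F Nearly every initialization can be expelled

**Proof of Theorem 4.2.** The hypothesis implies that $P$ has full row rank, since $P^\top u=0$ would give $\Phi(u)=0$. For $\beta_2$ near one, $P^\beta$ also has full row rank, and $\Phi^\beta=P^\beta F^\beta$ satisfies $-u^\top A\Phi^\beta(u)\ge c|u|$.

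By Lemmas A.2 and A.3, $\dot u$ is a $C^2$ function of $(\theta,\epsilon)$. So $\ddot u$ is bounded, and

$$\ddot u=-\Phi^\beta(u)+O(|\theta|+\epsilon/|u|).$$

Let $W=u^\top(A+sI)\dot u$, with $s>0$ small. Since $A$ is skew-symmetric, on a small fixed ball around $0$ we have

$$\dot W=s|\dot u|^2+u^\top(A+sI)\ddot u\ge c\big(|u|+|\dot u|^2\big)-C\epsilon .$$

Define the *core* to be the part of the ball where $|u|+|\dot u|^2\le C_1\epsilon$, with $C_1$ large. We have $|W|^{2/3}\le C(|u|+|\dot u|^2)$. Outside the core, $W$ therefore increases strictly, and its signed cube root increases at a rate of at least some $c_0>0$.

The speed is bounded uniformly in $\epsilon$. We can thus choose $T$ and $\mathcal N$ so that solutions from $\mathcal N$ stay in the ball for time $2T$, and $|W|^{1/3}\le c_0T/2$ on $\mathcal N$. A solution that avoids the core up to time $T$ has $W(T)\ge(c_0T/2)^3$. It therefore has $|a(T)|\ge\delta$ for a fixed $\delta>0$.

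It remains to bound the volume of the set $\mathcal E\subset\mathcal N$ of initial points that hit the core by time $T$. Let $\mathcal C$ be the core with $2C_1$ in place of $C_1$. We use three facts.

1. Since $\ddot u$ is bounded, a solution that hits the core spends time at least $c\sqrt\epsilon$ in $\mathcal C$.
2. For fixed $u$, the map $\psi\mapsto\dot u$ has derivative uniformly close to the surjective matrix $-P^\beta$. Hence $\operatorname{vol}\mathcal C\le C\epsilon^{d}\epsilon^{d/2}$.
3. The divergence of the field involves only $\partial_u\dot u$ and $\partial_\psi\dot\psi$. Both are bounded uniformly in $\epsilon$ by Lemma A.2. Up to time $2T$, the flow thus changes volumes by a bounded factor.

Fubini's theorem now gives

$$c\sqrt\epsilon\,\operatorname{vol}\mathcal E\le\int_0^{2T}\operatorname{vol}\{\theta(0)\in\mathcal N:\theta(t)\in\mathcal C\}\,dt\le C\epsilon^{3d/2}.$$

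Dividing by $c\sqrt\epsilon$ proves the theorem. ∎
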